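\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\imp#1#2{#1\rightarrow_p #2}
\def\vp#1#2{#1\vee_p #2}
\def\enc{\mathit{enc}}
\def\dec{\mathit{dec}}
\def\crack{\mathit{crack}}
\def\gr{\mathit{gr}}
\def\gate{\mathit{gate}}
\def\lock{\mathit{lock}}
\def\pad{\mathit{pad}}
\def\val{\mathit{val}}
\def\lab{\mathit{lab}}
\def\Rec{\mathrm{Rec}}
\def\Enc{\mathit{Enc}}
\def\Dec{\mathit{Dec}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent{\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\title{Primal implication as encryption\\ against unbounded adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~N.~Krupski proved that primal infon logic is sound and complete
when implication is read as encryption and a principal may apply only
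a fixed list of operations. We remove this restriction on the
principal. In one explicit randomized interpretation with $n$-bit keys,
the value of $\varphi$ is computable from the values of $\Gamma$ and a
public label of $\varphi$ whenever $\Gamma\vdash\varphi$. Otherwise no
function finds it with probability above $\exp(-n2^{-4s-1})$, where $s$
is the length of the sequent. The result needs no hardness assumption
and covers compound keys, key cycles, group keys and backdoors. We prove
that every interpretation suffers a loss exponential in $s$. The same
method shows that Abadi--Rogaway soundness for all fixed expressions
with atomic keys, with key cycles allowed and lengths revealed, is
achievable if and only if one-way functions exist.
\end{abstract}

\section{Introduction}

Primal infon logic (\cite{GN}, \cite{BG}, \cite{CG}) describes what a
principal can obtain from the messages she holds. Its implication obeys
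just two rules,
$$
\frac{\psi}{\imp{\varphi}{\psi}}\;(\imp{}{}I),\qquad\qquad
\frac{\varphi\qquad\imp{\varphi}{\psi}}{\psi}\;(\imp{}{}E).
$$
Krupski \cite{Kr} reads $\imp{\varphi}{\psi}$ as the message $\psi$
encrypted under the key $\varphi$. He assigns a string $v(\varphi)$ to
every infon and proves that $\Gamma\vdash\varphi$ iff, in every
interpretation, $v(\varphi)$ lies in each set that contains $v(\Gamma)$
and the public strings and is closed under pairing, projections,
encryption and decryption. He extends this theorem to group keys and to
two kinds of backdoor.

The completeness half of that theorem concerns a principal who performs
the listed operations and nothing else. In the countermodels of
\cite{Kr} a ciphertext contains its key and its plaintext as substrings.
We ask whether the logic is still complete when the principal may apply
{\em any} function to the strings she holds.

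\par\medskip\noindent
{\bf Example.} Alice and Bob store their keys $a$ and $b$ encrypted
under each other. Alice also encrypts a message $m$, which later becomes
public. An eavesdropper has the context
$$
\Gamma=\{\imp{a}{b},\ \imp{b}{a},\ \imp{a}{m},\ m\},
$$
from which $a$ is not derivable. If encryption is bitwise addition of the
key, she gets $a$ at once. The usual security definition for ciphers
promises nothing either, because of the key cycle.

Let us instead add only a random part of the key, and disclose which
part. The three ciphertexts become
$$
(S_1,\ b\oplus S_1\cdot a),\qquad (S_2,\ a\oplus S_2\cdot b),\qquad
(S_3,\ m\oplus S_3\cdot a),
$$
where the masks $S_j$ are random $n$-bit strings and the product is
bitwise. At about $n/8$ positions the masks read $1,1,0$. At any such
position one can flip both $a$ and $b$ without changing anything the
eavesdropper sees. So she cannot find $a$, whatever her computing
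power. \fin

In Section \ref{SEM} we define random interpretations, and in Section
\ref{MASK} we turn the example into a general lemma. Section \ref{MAIN}
contains the main result, Theorem \ref{COMPLETE}. For each of the logics
${\bf P}$, ${\bf P}[\bot]$, ${\bf P}[\bot_w]$, ${\bf P}[\vp{}{}]$ of
\cite{Kr} and each key length $n$, there is one polynomial-time
interpretation that serves all finite sequents. Given the values of the
hypotheses and a public label of the conclusion, the principal computes
a derivable conclusion with certainty. She finds an underivable one with
probability at most $\exp(-n2^{-4s-1})$, where $s$ is the length of the
sequent.

We know of no earlier completeness theorem of this kind. The later
semantics of Gurevich and Blass \cite{GB} does not deal with adversaries.
For the related calculus of formal encryption, Ad\~ao, Bana and Scedrov
\cite{ABS} give an information-theoretic interpretation by one-time pads,
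so keys cannot be reused. The unconditional scheme of Hofheinz and Unruh
\cite{HU} allows key-dependent messages, but they must be shorter than
the key. Laud and Corin \cite{LC} treat compound keys computationally.
Here every value, a ciphertext included, may serve repeatedly both as a
key and as a plaintext.

In Section \ref{LENGTH} we show that the loss in $s$ is inherent. The key
length that is necessary and sufficient for error $\varepsilon$ is
$2^{\Theta(s)}\log(1/\varepsilon)$. For contexts made of atoms and $m$
implications between atoms, the optimal guaranteed uncertainty about an
underivable $n$-bit key is exactly $n2^{-m}$ bits.

Finally, in Section \ref{OWF} we consider efficient adversaries and
require that a ciphertext hide everything except its length. Abadi and
Rogaway \cite{AR} proved a soundness theorem of this type for atomic keys
without cycles. Micciancio \cite{Mi} admits cycles by giving the keys on
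them to the symbolic adversary. To keep these keys secret one uses
key-dependent message (KDM) security (\cite{BRS}, \cite{ABHS}). The
suitable schemes known to us rest on random oracles \cite{BRS}, on
algebraic assumptions such as DDH or LWE \cite{BHHI}, or on a weaker form
of KDM security (\cite{Ap}, \cite{WW}). We prove that for fixed
expressions, the setting of \cite{AR}, one-way functions are sufficient
and necessary. Our scheme is not claimed to be KDM secure. For growing
expressions, our proof allows the keys of each cyclic component to
encrypt only logarithmically many blocks.

\section{Random interpretations}\label{SEM}

Infons are built from $\top$ and infinitely many atoms by $\wedge$,
$\imp{}{}$ and, optionally, $\vp{}{}$. We count $\bot$ among the atoms.
The logic {\bf P} has the axiom $\top$, the rules $(\imp{}{}I)$,
$(\imp{}{}E)$, and the usual introduction and elimination rules for
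$\wedge$. The further rules considered in \cite{Kr} are
$$
\frac{\varphi_i}{\vp{\varphi_1}{\varphi_2}}\;(\vp{}{}I_i),\qquad
\frac{\bot}{\varphi}\;(\bot E),\qquad
\frac{\bot\qquad\imp{\varphi}{\psi}}{\psi}\;(\bot E_w).
$$
They describe a group key, a root password and a universal decryption
key. Throughout, {\bf L} is {\bf P} with or without primal disjunction
and with at most one of the rules for $\bot$. Contexts are finite. The
{\em length} of a sequent is the number of occurrences of atoms, $\top$
and connectives in it. All random variables have finite range, and $\log$
is binary.

Fix $n\ge1$. A {\em block} is an $n$-bit string. A {\em text} $x$ is a
pair that consists of a finite list of blocks, the {\em body}, and a
binary string $\lab(x)$, the {\em label}. We regard the label as the
public part of the text.

\begin{defin}\rm
A {\em randomized infon algebra} has deterministic operations
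$\pi,l,r,\dec$ and randomized operations $\enc,\gr$ on texts. The
operations $\pi,\enc,\gr$ are total, and
\begin{equation}\label{AX}
l(\pi(x,y))=x,\qquad r(\pi(x,y))=y,\qquad \dec(x,\enc(x,y))=y
\end{equation}
for all texts $x,y$ and all coins. A {\em random interpretation} consists
of such an algebra, a fixed text $v(\top)$, and random texts $v(p)$ for
the atoms. It is extended by
$$
\begin{array}{c}
v(\alpha\wedge\beta)=\pi(v(\alpha),v(\beta)),\qquad
v(\imp{\alpha}{\beta})=\enc(v(\alpha),v(\beta)),\\[3pt]
v(\vp{\alpha}{\beta})=\gr(v(\alpha),v(\beta)),
\end{array}
$$
with independent coins for distinct infons. If {\bf L} has $(\bot E_w)$,
then $\enc$ has $v(\bot)$ built in as a secret parameter, and there is
also a deterministic operation with $\crack(v(\bot),\enc(x,y))=y$.
\end{defin}

These identities are those of \cite{Kr}, and again every infon has a
single value. We replace the closed sets of \cite{Kr} by the following
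quantity, in which $v(\Gamma)$ is the family
$(v(\gamma))_{\gamma\in\Gamma}$.

\begin{defin}\rm
The {\em recovery probability} of $\varphi$ from $\Gamma$ is
$$
\Rec(\Gamma,\varphi)=\max_{\cal F}\
\Pr\bigl[\,{\cal F}\bigl(v(\Gamma),\lab(v(\varphi))\bigr)=v(\varphi)\,\bigr],
$$
where ${\cal F}$ ranges over all functions.
\end{defin}

So the principal knows the sequent and the algorithms, and her computing
power is unlimited. She is passive: she cannot ask for further
encryptions that involve secrets she does not hold.

\com The rule $(\imp{}{}I)$ produces a ciphertext without its key, which
\cite{Kr} explains by a trusted third party. The label of $\varphi$
represents this help, and some help is needed. Indeed, suppose that in an
interpretation of {\bf P} the atoms have independent, identically
distributed values, and that ${\cal F}(v(q))=v(\imp{p}{q})$ always. By
symmetry ${\cal F}(v(q))=v(\imp{p'}{q})$ for a third atom $p'$. Hence the
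wrong key $v(p')$ opens $v(\imp{p}{q})$.

\section{Random masks}\label{MASK}

For blocks $a_1,\ldots,a_k,b$, where $k\ge0$, put
$$
\gate(a_1,\ldots,a_k;b)=
(S_1,\ldots,S_k,\ b\oplus S_1\cdot a_1\oplus\cdots\oplus S_k\cdot a_k).
$$
The {\em masks} $S_j$ are fresh uniform blocks, and both operations are
bitwise. The gate together with $a_1,\ldots,a_k$ yields $b$.

A {\em clause} over a set $X$ is an expression
$x_1,\ldots,x_k\Rightarrow y$ with $k\ge0$ and $x_j,y\in X$, not
necessarily distinct. A set $K\subseteq X$ is {\em closed} under the
clause if $x_1,\ldots,x_k\in K$ implies $y\in K$.

A random $\ell\times n$ Toeplitz matrix $A$ over ${\mathbb F}_2$ has
entries $A_{hi}=a_{i-h}$, given by $n+\ell-1$ uniform bits. For a nonzero
row vector $c$, the row $cA$ is uniform. Indeed, if $h$ is the first
index with $c_h=1$, then the $i$-th entry of $cA$ contains the bit
$a_{i-h}$, and no earlier entry does. We write $H$ for Shannon entropy.

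\begin{lem}\label{MASKING}
Let $X$ be finite and let $K\subseteq X$ be closed under a list of $g$
clauses. Let the blocks $t_x$ be fixed for $x\in K$, and independent and
uniform for $x\in X\setminus K$. Let $W$ consist of one gate
$\gate(t_{x_1},\ldots,t_{x_k};t_y)$ for each clause
$x_1,\ldots,x_k\Rightarrow y$ of the list. Put
$\varepsilon=\exp(-n2^{-g-1})$.
\begin{enumerate}
\item If $x\notin K$, then no function of $W$ equals $t_x$ with
probability above $\varepsilon$. Moreover, $H(t_x\mid W)\ge n2^{-g}$.
\item Let $y_1,\ldots,y_e\notin K$, repetitions allowed, and let
$A_1,\ldots,A_e$ be fresh independent random $\ell\times n$ Toeplitz
matrices. In the tuple
$$
(W,\ A_1,\ldots,A_e,\ A_1t_{y_1},\ldots,A_et_{y_e})
$$
replace the last $e$ members by fresh uniform $\ell$-bit strings. Then
the distribution changes by at most $2^{e\ell}\varepsilon$ in statistical
distance.
\end{enumerate}
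\end{lem}

\proof Put $\chi(x)=0$ for $x\in K$ and $\chi(x)=1$ otherwise. Call a
position $i\le n$ {\em blind} if, for every clause
$x_1,\ldots,x_k\Rightarrow y$, the masks of its gate satisfy
\begin{equation}\label{BLIND}
\chi(x_1)S_1[i]\oplus\cdots\oplus\chi(x_k)S_k[i]=\chi(y).
\end{equation}
If all $x_j$ are in $K$, then both sides are $0$, since $K$ is closed.
Otherwise the left side is a uniform bit. These bits are independent for
different gates and positions. So the positions are blind independently,
each with probability at least $2^{-g}$. For the set $J$ of blind
positions we get
\begin{equation}\label{EXP}
{\bf E}\,|J|\ge n2^{-g},\qquad
{\bf E}\,2^{-|J|}\le(1-2^{-g-1})^n\le\varepsilon .
\end{equation}

Fix a value of $W$. It determines $J$, and the family
$(t_x)_{x\notin K}$ is now uniform on the set of solutions of the gate
equations. Let $V$ be the space of blocks that vanish outside $J$. Take
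$R\in V$ and add it to all $t_x$ with $x\notin K$. The last block of a
gate changes by
$$
\chi(y)R\oplus\chi(x_1)S_1\cdot R\oplus\cdots\oplus\chi(x_k)S_k\cdot R,
$$
which is zero by (\ref{BLIND}). Thus the conditional distribution of the
family is invariant under all these shifts.

In particular, for $x\notin K$ every value of $t_x$ has conditional
probability at most $2^{-|J|}$. Averaging with (\ref{EXP}) gives part 1.

For part 2, fix the matrices as well. The conditional distribution of
$(A_jt_{y_j})_j$ is invariant under addition of $(A_jR)_j$ for $R\in V$.
So it is uniform if the map $R\mapsto(A_jR)_j$ takes $V$ onto
${\mathbb F}_2^{e\ell}$. If the map is not onto, then for some nonzero
$(c_1,\ldots,c_e)$ the row $\sum_jc_jA_j$ vanishes on $J$. Over the
choice of the matrices, each such row is uniform. Hence the map fails to
be onto with probability at most $2^{e\ell-|J|}$. It remains to average
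over $W$. \fin

\com Two assignments that differ exactly outside a closed set form the
classical two-row counterexample for functional dependencies \cite{Fa}.
Shifting all keys by a common secret is a familiar step in proofs of
circular security \cite{BHHO}. Part 2 is a linear form of the leftover
hash lemma \cite{HILL}. What the masks add is that the gates are made
without knowledge of $K$: every position guesses the coefficients that
$K$ requires, and enough of the guesses are right.

\section{Soundness and completeness}\label{MAIN}

\subsection*{Clauses of a sequent}

Call an infon {\em prime} if it is an atom, an implication or a
disjunction. Define the list $c(\theta)$ of prime conjuncts of $\theta$.
The list $c(\top)$ is empty, $c(\alpha\wedge\beta)$ is the concatenation
of $c(\alpha)$ and $c(\beta)$, and $c(\theta)=(\theta)$ for prime
$\theta$. An infon is derivable from a context iff all its prime
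conjuncts are. We attach clauses to each prime $\theta$ as follows.
\begin{itemize}
\item For $\theta=\imp{\alpha}{\beta}$, take $c(\beta)\Rightarrow\theta$.
For each entry $\eta$ of $c(\beta)$, take
$\theta,c(\alpha)\Rightarrow\eta$, and also $\theta,\bot\Rightarrow\eta$
if {\bf L} has $(\bot E_w)$.
\item For $\theta=\vp{\alpha}{\beta}$, take $c(\alpha)\Rightarrow\theta$
and $c(\beta)\Rightarrow\theta$.
\item For an atom $\theta\ne\bot$, take $\bot\Rightarrow\theta$ if
{\bf L} has $(\bot E)$.
\end{itemize}

Consider a sequent of length $s$ with context $\Gamma$ and conclusion
$\varphi$. Let $X$ consist of its prime subinfons and $\bot$. Let $C$ be
the list of the clauses attached to members of $X$. Let $K$ be the least
subset of $X$ that is closed under $C$ and includes $c(\gamma)$ for all
$\gamma\in\Gamma$.

The list $C$ has at most $4s$ clauses. Indeed, an occurrence of a prime
is a conjunct of the consequent of at most one implication, so at most
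$2s$ clauses come from the entries $\eta$. Each prime subinfon has at most
two other clauses.

The next lemma is a form of the locality property of primal logic
(\cite{GN}, \cite{CG}). We prove it in order to cover all our logics.

\begin{lem}\label{LOCAL}
For a subinfon $\theta$ of the sequent, $\Gamma\vdash\theta$ in {\bf L}
iff $c(\theta)\subseteq K$.
\end{lem}

\proof Every clause is a derived rule of {\bf L}. So all members of $K$
are derivable from $\Gamma$, which gives the ``if'' part.

Suppose that {\bf L} has $(\bot E)$ and $\bot\in K$. Then $K=X$ by
induction on the length of a prime, and the ``only if'' part is trivial.

In all other cases, define a set $T$ of infons by recursion. It contains
$\top$, and it contains a conjunction iff it contains both components. A
member of $X$ is in $T$ iff it is in $K$. Among the primes outside $X$, no
atom is in $T$, an implication is in $T$ iff its consequent is, and a
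disjunction is in $T$ iff one of its components is.

For a subinfon $\theta$ of the sequent, $\theta\in T$ iff
$c(\theta)\subseteq K$. Hence $\Gamma\subseteq T$, and it suffices to show
that $T$ is closed under the rules. This is clear for conjunction. The
rule $(\bot E)$, if present, does not apply, because $\bot\notin T$. Any
other inference introduces or eliminates an implication or a disjunction.
If that infon is in $X$, the clauses attached to it show that the
inference preserves $T$. If it is not, this follows directly from the
definition of $T$. \fin

\subsection*{The interpretation}

As in secret sharing along a monotone formula \cite{BL}, every prime will
get a secret of its own. For lists of blocks $a$ and
$b=(b_1,\ldots,b_m)$, let $\lock(a;b)$ be the list of independent gates
$\gate(a;b_1),\ldots,\gate(a;b_m)$. Juxtaposition denotes concatenation
of lists, and $\langle\cdots\rangle$ codes a tuple by prefixing each member
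with a self-delimiting binary code of its length.

The interpretation $I_n$ is defined as follows. The text $v(\top)$ has
empty body and label. The text $v(\bot)$ has a uniform block $f$ as its
body, and empty label. For any other atom, the body is a fresh uniform
block $t$. Its label is $\gate(f;t)$ if {\bf L} has $(\bot E)$, and is
empty otherwise. For texts $x=(a,\mu)$ and $y=(b,\nu)$ put
$$
\begin{array}{rcl}
\pi(x,y)&=&\bigl(ab,\ \langle |a|,\mu,\nu\rangle\bigr),\\[3pt]
\enc(x,y)&=&\bigl(t,\ \langle\mu,\nu,\lock(b;t),\lock(ta;b)\rangle\bigr),\\[3pt]
\gr(x,y)&=&\bigl(t,\ \langle\mu,\nu,\lock(a;t),\lock(b;t)\rangle\bigr),
\end{array}
$$
where $t$ is a fresh uniform block in each call. If {\bf L} has
$(\bot E_w)$, the label of $\enc(x,y)$ also contains $\lock(tf;b)$.

The projections cut the body after $|a|$ blocks. The operation $\dec$
opens $\lock(ta;b)$ and returns $(b,\nu)$, and $\crack$ does the same
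with $\lock(tf;b)$. So the required identities hold. All operations take
time polynomial in $n$ and the lengths of their arguments. The length of
$v(\theta)$ is polynomial in $n$ and the length of $\theta$.

For a prime $\theta$, let $t_\theta$ be the only block in the body of
$v(\theta)$. In particular, $t_\bot=f$.

\begin{theo}\label{COMPLETE}
In the interpretation $I_n$, the following holds for every sequent of
length $s$ with context $\Gamma$ and conclusion $\varphi$.
\begin{enumerate}
\item If $\Gamma\vdash\varphi$ in {\bf L}, then $\Rec(\Gamma,\varphi)=1$.
One polynomial-time algorithm computes $v(\varphi)$ from the sequent,
$v(\Gamma)$ and $\lab(v(\varphi))$.
\item If $\Gamma\not\vdash\varphi$ in {\bf L}, then
$\Rec(\Gamma,\varphi)\le\exp(-n2^{-4s-1})$.
\item Let $p_1,\ldots,p_e$ be atoms of the sequent that are not derivable
from $\Gamma$, and let $A_1,\ldots,A_e$ be fresh independent random
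$\ell\times n$ Toeplitz matrices. Jointly with $v(\Gamma)$ and the
matrices, the strings $A_jt_{p_j}$ are within statistical distance
$2^{e\ell}\exp(-n2^{-4s-1})$ of fresh uniform strings.
\end{enumerate}
\end{theo}

\proof The blocks $t_\theta$, $\theta\in X$, are independent and uniform.
The gates made when a prime $\theta$ is evaluated are exactly the gates
of the clauses attached to $\theta$, applied to these blocks. Let $W$ be
the list of all these gates for $\theta\in X$.

Induction on a subinfon $\theta$ gives two facts. The body of $v(\theta)$
is the list of the $t_\eta$ with $\eta$ in $c(\theta)$. The label of
$v(\theta)$ consists of the gates made for the prime subinfons of
$\theta$, in an arrangement that depends only on $\theta$ and $n$. So,
given the sequent, the pair $v(\Gamma),\lab(v(\varphi))$ carries the same
information as $W$ together with the blocks $t_\eta$ for $\eta$ in
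$c(\gamma)$, $\gamma\in\Gamma$. All these $\eta$ belong to $K$.

For part 1, start with these blocks and repeatedly open a gate whose
premises are already known. This yields $t_\eta$ for all $\eta\in K$. By
Lemma \ref{LOCAL} we have $c(\varphi)\subseteq K$, so we obtain the body
of $v(\varphi)$. Its label is given.

For parts 2 and 3, fix the blocks $t_\eta$ with $\eta\in K$. The input of
the principal is then a function of $W$, and Lemma \ref{MASKING} applies
with $g\le4s$. If $\Gamma\not\vdash\varphi$, Lemma \ref{LOCAL} gives an
entry $\eta\notin K$ of $c(\varphi)$. Finding $v(\varphi)$ includes finding
$t_\eta$, so Lemma \ref{MASKING}(1) gives the bound in part 2. Likewise
$p_1,\ldots,p_e\notin K$, and Lemma \ref{MASKING}(2) gives the bound in
part 3. Both bounds survive averaging over the fixed blocks. \fin

Single bits of an underivable key may leak. Part 3 shows that the strings
$A_jt_{p_j}$ can nevertheless serve as one-time pads for arbitrary
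$\ell$-bit messages attached to the atoms.

\com If {\bf L} has no rule for $\bot$, the result can be stated without
labels. For a fresh atom $z$, we have $\Gamma\vdash\varphi$ iff
$\Gamma,\imp{\varphi}{z}\vdash z$. Indeed, if $c(\varphi)\not\subseteq K$,
then $K\cup\{\imp{\varphi}{z}\}$ is closed under the clauses of the new
sequent and omits $z$. The label of $v(z)$ is empty. So $\varphi$ is
derivable exactly when $v(\Gamma)$ suffices to recover a random block
encrypted under $v(\varphi)$.

\section{Key length}\label{LENGTH}

Theorem \ref{COMPLETE} needs keys of length exponential in $s$. We show
that this is so for every interpretation, efficient or not, even in the
absence of cycles and compound keys. The argument is a relative of
Shannon's analysis of key equivocation \cite{Sh}.

A context is {\em flat} if it consists of atoms and implications between
atoms and does not mention $\bot$. It is {\em acyclic} if these
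implications, viewed as edges, form no cycle.

\begin{lem}\label{HALVING}
Let $v(p)$ and $v(\imp{p}{q})$, for atoms $p,q$, be any random variables
such that $v(q)$ is a function of $v(p)$ and $v(\imp{p}{q})$. Let
$H(v(p_0))\le h$ for an atom $p_0\ne\bot$. For every $m\ge0$ there are a
flat acyclic context $\Gamma$, whose members are $m$ implications and at
most $m$ atoms, and an atom $p$ such that $\Gamma\not\vdash p$ in {\bf L}
and
$$
H(v(p)\mid v(\Gamma))\le h2^{-m}.
$$
\end{lem}

\proof We use induction on $m$ and maintain the following property:
neither $p$ nor any premise of an implication from $\Gamma$ is a member
of $\Gamma$. The set $\Gamma$ is then closed under the clauses of the
sequent, so $\Gamma\not\vdash p$ by Lemma \ref{LOCAL}. For $m=0$ take
$\Gamma=\emptyset$ and $p=p_0$.

Given $\Gamma$ and $p$, choose a fresh atom $q\ne\bot$. Write $P=v(p)$,
$Q=v(q)$ and $Z=(v(\Gamma),v(\imp{p}{q}))$. Since $P$ and $Z$ determine
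$Q$,
$$
H(P\mid v(\Gamma))\ \ge\ H(P\mid Z)\ =\ H(P,Q\mid Z)
\ =\ H(Q\mid Z)+H(P\mid Z,Q).
$$
One of the last two terms is at most half of the left side. If it is the
first, continue with the context $\Gamma\cup\{\imp{p}{q}\}$ and the atom
$q$. Otherwise continue with $\Gamma\cup\{\imp{p}{q},\,q\}$ and the atom
$p$. Both choices preserve the property and create no cycle. \fin

\begin{theo}\label{OPTIMAL}
\begin{enumerate}
\item Let $0<\varepsilon\le1/2$. Suppose that a random interpretation of
{\bf L} has $\Rec(\Gamma,\varphi)\le\varepsilon$ for all underivable
sequents of length at most $s$. Then every atom $p\ne\bot$ satisfies
$$
H(v(p))\ \ge\ 2^{\lfloor(s-1)/4\rfloor}\log(1/\varepsilon).
$$
Conversely, $I_n$ has this property when
$n\ge2^{4s+1}\ln(1/\varepsilon)$.
\item Consider families of random variables as in Lemma \ref{HALVING}
whose atoms take $n$-bit values. For each family, take the infimum of
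$H(v(p)\mid v(\Gamma))$ over flat contexts $\Gamma$ with $m$ implications
and atoms $p$ with $\Gamma\not\vdash p$ in {\bf P}. The largest possible
value of this infimum is exactly $n2^{-m}$.
\end{enumerate}
\end{theo}

\proof For random variables $P,Z$, the most likely value of $P$ given
$Z=z$ has conditional probability at least $2^{-H(P\mid Z=z)}$. By
Jensen's inequality, $P$ can be guessed from $Z$ with probability at
least $2^{-H(P\mid Z)}$. Apply Lemma \ref{HALVING} to the given atom, with
$h$ its entropy and $m=\lfloor(s-1)/4\rfloor$. The resulting sequent has
length at most $4m+1\le s$, so $\varepsilon\ge2^{-h2^{-m}}$. This is the
lower bound in part 1. The converse is Theorem \ref{COMPLETE}(2).

In part 2, the infimum is at most $n2^{-m}$ by Lemma \ref{HALVING}. To
attain this value, let the atoms be independent uniform blocks and put
$v(\imp{p}{q})=\gate(v(p);v(q))$. The derivable atoms form a set closed
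under the $m$ clauses $p\Rightarrow q$ with $\imp{p}{q}\in\Gamma$.
Condition on their values, which cannot increase entropy, and apply Lemma
\ref{MASKING}(1). \fin

\section{Key cycles and one-way functions}\label{OWF}

In this section $\lambda$ is a security parameter, adversaries are
families of circuits of size polynomial in $\lambda$, and $\approx$
denotes indistinguishability by such adversaries. Derivability means
derivability in {\bf P}.

A {\em scheme} has a block length $n(\lambda)\ge\lambda$, polynomially
bounded and efficiently computable, and polynomial-time algorithms $\Enc$
(randomized) and $\Dec$ (deterministic). Keys are uniform blocks.
Plaintexts and ciphertexts are lists of blocks, and always
$\Dec(k,\Enc(k,b))=b$.

An infon is {\em simple} if it is built from $\top$ and atoms by
conjunctions and by implications with atomic premises. A simple context
is a list of simple infons. A scheme evaluates them as follows. Atoms get
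independent keys $\val(p)=k_p$, the value of $\top$ is the zero block
$k_\top$, conjunction is concatenation, and
$\val(\imp{p}{\beta})=\Enc(k_p,\val(\beta))$. As in \cite{AR}, every
occurrence of an implication now uses fresh coins. Other public constant
blocks, such as bits or type tags, can be treated like $\top$.

\begin{defin}\rm
The {\em shape} of $\beta$ is obtained by replacing all its atoms with one
placeholder. To get the {\em pattern} of a simple context $\Gamma$, replace
each maximal occurrence of an infon $\imp{p}{\beta}$ with
$\Gamma\not\vdash p$ by a box marked with the shape of $\beta$. Two simple
contexts are {\em equivalent} if their patterns coincide up to a bijective
renaming of atoms. A scheme is {\em pattern-hiding} if
$\val(\Gamma)\approx\val(\Delta)$ for any two fixed equivalent simple
contexts.
\end{defin}

Thus a pattern-hiding scheme hides everything beyond the pattern. This is
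the soundness property of \cite{AR} in its length-revealing form, with no
acyclicity condition. The derivable atoms are exactly the recoverable
keys of \cite{AR}, that is, the atoms obtained by eliminations alone.
Indeed, close a simple context and $\top$ first under eliminations and
then under introductions. The second stage adds no atoms, so the result is
closed under all rules.

\subsection*{The scheme}

Put $n=\lambda+\lambda^2$. If one-way functions exist, then there is a
pseudorandom function family $F_z:\{0,1\}^\lambda\to\{0,1\}^n$ with
$\lambda$-bit keys $z$ (\cite{HILL}, \cite{GGM}).

Write a block as $k=k'k''$, where $|k'|=\lambda$ and $|k''|=\lambda^2$. A
{\em header} $\rho$ is a pair of uniform blocks. The first is read as
$uS$, with $|u|=\lambda$ and $|S|=\lambda^2$. The second, without its last
bit, describes a $\lambda\times\lambda^2$ Toeplitz matrix $A$. Put
\begin{equation}\label{PAD}
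\pad(k,\rho)=\bigl(0^\lambda\,(S\cdot k'')\bigr)\ \oplus\
F_{Ak''}(0^\lambda)\ \oplus\ F_{k'}(u).
\end{equation}
Encryption under $k$ replaces each plaintext block $b$ by the three blocks
$\rho,\ b\oplus\pad(k,\rho)$, with a fresh header each time. Decryption
adds the pad again.

The third summand of (\ref{PAD}) is the standard encryption from a
pseudorandom function, and $k'$ occurs in no other summand. So the scheme
is secure under chosen-plaintext attack. The second summand hashes the key
afresh for each encryption, an idea taken from \cite{HU}. The first
summand is the mask. It ensures that something is left to hash when whole
keys are encrypted.

A {\em component} of a directed graph means a strongly connected one. It
is {\em cyclic} if it contains a cycle, possibly a loop.

\begin{lem}\label{GRAPH}
For each $\lambda$, let $U$ be a set of atoms and let $(p_j,q_j)_j$ be a
list of polynomially many edges with $p_j\in U$ and
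$q_j\in U\cup\{\top\}$. Suppose that at most $\frac12\log\lambda$ edges of
the list start in any one cyclic component. Then, for independent headers
$\rho_j$, the list of entries
$$
\bigl(\rho_j,\ k_{q_j}\oplus\pad(k_{p_j},\rho_j)\bigr)
$$
is indistinguishable from a uniform string.
\end{lem}

\proof Order the components so that edges between different components
go forward. In this order, replace the entries of the edges that start in
a component by uniform strings. There are polynomially many steps, so it
suffices to show that each step is indistinguishable.

Consider the step for a component $D\subseteq U$. The entries of the edges
entering $D$ from outside have already been replaced. So the keys of $D$
occur only in the entries of edges that start in $D$. Fix all keys outside
$D$. We must show that these entries are pseudorandom.

Case 1. The component $D$ is not cyclic, so it is one vertex $p$ without a
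loop. Fix $k''_p$ too. The entries depend on $k'_p$ only through the
summands $F_{k'_p}(u_j)$. Replace $F_{k'_p}$ by a random function. The
$u_j$ are distinct except with negligible probability, so the entries
become statistically close to uniform.

Case 2. The component $D$ is cyclic, and $g\le\frac12\log\lambda$ edges
start in it. Fix $k'_p$ for $p\in D$. Apply Lemma \ref{MASKING} with block
length $\lambda^2$, with $t_x=k''_x$, and with the clauses
$p_j\Rightarrow q_j$ for these $g$ edges. Take the complement of $D$ as
$K$. It is closed because all premises lie in $D$. The gates are
$$
(S_j,\ k''_{q_j}\oplus S_j\cdot k''_{p_j}).
$$
Put $z_j=A_jk''_{p_j}$. The last block of the $j$-th entry is the sum of
$F_{z_j}(0^\lambda)$ and a block that is efficiently computable from the
gate, the header and the fixed data. By Lemma \ref{MASKING}(2), replacing
the $z_j$ by fresh uniform strings changes the distribution by at most
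$$
2^{g\lambda}\exp(-\lambda^22^{-g-1})\ \le\
\exp\bigl(\lambda\log\lambda-\tfrac12\lambda^{3/2}\bigr),
$$
which is negligible. Each $z_j$ is now an independent key that is used only
in $F_{z_j}(0^\lambda)$. So these values can be replaced by uniform blocks,
and then the entries are uniform. \fin

Let $\Gamma$ be simple, and let $U$ be the set of its underivable atoms.
The {\em key graph} of $\Gamma$ has vertex set $U$. It has an edge from
$p$ to $q$ if, for some subinfon $\imp{p}{\beta}$, the atom $q$ occurs in
$\beta$ other than as the premise of an implication. The {\em load} of a
component is the total number of blocks encrypted under its keys during
the evaluation of $\Gamma$.

The {\em ideal value} of $\Gamma$ is computed like $\val(\Gamma)$, except
that each box of the pattern gets a fresh uniform string of the
appropriate length. The shape determines this length. So equivalent
contexts have identically distributed ideal values.

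\begin{lem}\label{IDEAL}
Let $\Gamma_\lambda$ be simple contexts such that $\val(\Gamma_\lambda)$
has polynomial length. Suppose that, for large $\lambda$, every cyclic
component of the key graph has load at most $\frac12\log\lambda$. Then
$\val(\Gamma_\lambda)$ is indistinguishable from the ideal value of
$\Gamma_\lambda$.
\end{lem}

\proof Write $\Gamma=\Gamma_\lambda$. Consider the occurrences $\theta$ of
subinfons other than premises of implications. To each block position of
$\val(\theta)$ we assign a {\em source} in $U\cup\{\top\}$, and at the same
time we build a list of edges.
\begin{itemize}
\item The block of an atom $q\in U$ has source $q$. The block of $\top$ or
of a derivable atom has source $\top$.
\item A conjunction inherits the sources of its components.
\item In $\imp{p}{\beta}$ with $p\notin U$, the header blocks have source
$\top$, and a block $b\oplus\pad(k_p,\rho)$ inherits the source of $b$.
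\item In $\imp{p}{\beta}$ with $p\in U$, all blocks have source $\top$. For
each block of $\val(\beta)$, with source $q$, we add the edge $(p,q)$ to
the list.
\end{itemize}
The sources and the edges depend only on $\Gamma$. Each encrypted block adds
two blocks to $\val(\Gamma)$, so there are polynomially many edges. An edge
$(p,q)$ with $q\ne\top$ is an edge of the key graph. Hence a cyclic
component of the list lies within a cyclic component of the key graph, and
the load of the latter bounds the number of edges that start in it. So
Lemma \ref{GRAPH} applies.

Call $b\oplus k_q$ the {\em residue} of a block $b$ with source $q$. We
describe a simulator that receives a pair $(\rho_j,y_j)$ for every edge and
computes all residues, from smaller occurrences to larger ones. It chooses
the derivable keys, and the headers used with them, by itself. The residue
of an atom from $U$ is zero. To encrypt a block under a derivable key, it
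outputs the header and adds the pad to the residue. To encrypt the block
that produced the $j$-th edge, with residue $d$, it outputs
$\rho_j,\ d\oplus y_j$.

Suppose that $y_j=k_{q_j}\oplus\pad(k_{p_j},\rho_j)$ for all $j$. If
$d=b\oplus k_{q_j}$, then $d\oplus y_j=b\oplus\pad(k_{p_j},\rho_j)$. So by
induction all residues are correct. Moreover, every block of
$\val(\Gamma)$ has source $\top$. Otherwise some $q\in U$ would occur in a
member of $\Gamma$ under conjunctions and derivable keys only, and would be
derivable. Thus the simulator outputs $\val(\Gamma)$.

Suppose instead that the pairs are uniform. The pairs that belong to the
outermost encryption of a box are used nowhere else. So every box receives
a fresh uniform string, and the simulator outputs the ideal value. The
claim now follows from Lemma \ref{GRAPH}. \fin

\begin{theo}\label{MINIMAL}
A pattern-hiding scheme exists iff one-way functions exist. In that case it
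can also be chosen secure under chosen-plaintext attack.
\end{theo}

\proof Part ``if''. Take the scheme (\ref{PAD}). For a fixed context the
number of encrypted blocks does not depend on $\lambda$, so Lemma
\ref{IDEAL} applies. Equivalent contexts have the same ideal distribution,
hence indistinguishable values.

Part ``only if''. This is the usual argument for a cipher whose messages
are longer than its key. The contexts
$$
\Gamma=(q_1\wedge q_2,\ \imp{p}{(q_1\wedge q_2)}),\qquad
\Delta=(q_1\wedge q_2,\ \imp{p}{(q_3\wedge q_4)})
$$
are equivalent. Consider the function that maps a key $k$, a two-block
message $b$ and coins $\omega$ to $(b,\Enc(k,b;\omega))$. On a uniform input
its output is distributed as $\val(\Gamma)$. Let an adversary invert it with
probability $\delta$.

In $\val(\Delta)=(b,y)$ the two members are independent. A preimage exists
only if $b=\Dec(k,y)$ for one of the $2^n$ keys $k$, and this has
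probability at most $2^n2^{-2n}=2^{-n}$. So checking the answer of the
adversary distinguishes $\val(\Gamma)$ from $\val(\Delta)$ with advantage at
least $\delta-2^{-n}$. Hence $\delta$ is negligible, and the function is
one-way. \fin

\com The restriction to simple infons is necessary if the rules of
{\bf P} are to remain sound. For distinct atoms we have
$$
q,\ \imp{(\imp{p}{q})}{z}\vdash z,\qquad\qquad
q',\ \imp{(\imp{p}{q})}{z}\not\vdash z .
$$
Take any efficient interpretation of {\bf P} whose atoms are independent
uniform blocks with empty labels and which satisfies parts 1 and 2 of
Theorem \ref{COMPLETE}. A principal who holds a text $x$ and
$v(\imp{p}{q})$ can encrypt a random block under the latter and then run the
recovery algorithm of the first sequent with $x$. She gets her block back
always if $x=v(q)$, and almost never if $x=v(q')$. Thus she distinguishes
the equivalent contexts $(q,\imp{p}{q})$ and $(q',\imp{p}{q})$. This is why
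the result for the full language is stated in terms of recovery.

\end{document}
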